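# On the Complexity of Stackelberg Positroid Pricing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stackelberg matroid pricing, a *leader* prices some items of a ground set, and each *follower* buys a cheapest basis of his matroid, breaking ties in the leader's favor. Böhnlein and Schaudt showed that revenue-maximizing prices can be found in polynomial time for one follower with a laminar matroid.

We extend this theorem to every positroid that is given together with a positroid order. Thus capacities may be placed on overlapping cyclic intervals of items, and not only on a laminar family. The class includes lattice path matroids and the matroids of unit jobs with release times and deadlines. For $N$ items and rank $r$, the algorithm takes $O(N^4r^2)$ arithmetic operations once the ranks of the intervals are known. It is based on a triangulation that certifies, by local tests, that a set is a cheapest basis.

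The problem remains polynomial for any number of followers whose matroids are truncations of one such positroid to a bounded number of different ranks. It is NP-hard without the bound on the number of ranks. It is also NP-hard for two followers with a common positroid order, and for one follower with a transversal matroid.

**Keywords:** Algorithmic pricing · Stackelberg games · Revenue maximization · Matroids · Positroids

## 1 Introduction

A *Stackelberg pricing problem* describes a seller, the *leader*, who competes against offers with known costs. She announces prices for her own items. Then each *follower* solves a minimization problem over all items, and the leader is paid for those of her items that he selects. The basic question is for which follower problems the best prices can be computed efficiently.

Suppose, for example, that a follower must run a set of unit jobs, each within its own time window. He buys one time slot per job. Some slots belong to the leader and the others to her competitors. The sets of slots that suffice are the bases of a matroid, so the follower's task is easy. The leader's task is less clear. Since the windows overlap, a low price for one slot can limit the price of a distant slot through a chain of rescheduled jobs.

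For matroids in general, the leader's problem is APX-hard, as Cardinal et al. [8] showed for spanning trees. Böhnlein and Schaudt [4] solved it for one follower with a laminar matroid by dynamic programming along the tree of the laminar family. Overlapping windows provide no such tree.

**Our Results.** We consider *positroids*. These are the matroids on an ordered ground set whose bases are described by their size and by capacities on cyclic intervals. The intervals may overlap arbitrarily. Positroids strictly generalize laminar matroids, and they include the scheduling example. Throughout, followers break ties in the leader's favor, and the order of a positroid is part of the input.

Our main result is that optimal prices for one follower can be computed in polynomial time for every positroid (Theorem 4.1). We do not look for one decomposition that serves all prices. Instead, we show that each cheapest basis has its own decomposition, a triangulation of a polygon, along which feasibility and optimality can be checked locally. The algorithm optimizes over prices, bases and triangulations together.

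Second, we consider followers who share a positroid but buy independent sets of different sizes. With $N$ items and $q$ different sizes, optimal prices can be found in time $N^{O(q)}$, apart from reading the input. For arbitrary $q$ and nonnegative costs, there is a quasi-polynomial approximation scheme (Theorem 5.1). For uniform matroids, the exact algorithm of [4] needs no bound on $q$. We show that the bound cannot be dropped even for partition matroids, unless P = NP (Theorem 6.1).

Finally, the main result extends neither to two followers with a common order nor to transversal matroids, unless P = NP (Theorem 6.2).

**Table 1.** Comparison with [4]. Positroids are given with their order.

| Followers | Böhnlein and Schaudt [4] | This paper |
|---|---|---|
| One | laminar: poly-time | positroid: poly-time; transversal: NP-hard |
| Truncations of one matroid to $q$ ranks | uniform: poly-time | positroid: poly-time for fixed $q$; partition: NP-hard for unbounded $q$ |
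| Different matroids | partition: NP-hard | NP-hard for two partition matroids with a common positroid order |

Section 2 fixes the model. Section 3 proves the structural lemmas, and Section 4 derives the algorithm. Sections 5 and 6 treat multiple followers and hardness. Section 7 lists open problems.

**Related Work.** Stackelberg pricing on networks goes back to Labbé et al. [14]. A single price gives a logarithmic approximation for one follower [6, 8]. Cardinal et al. [9] show that spanning tree pricing is NP-hard on planar graphs and polynomial on graphs of bounded treewidth. The latter class is incomparable with positroids. Bilò et al. [2] treat further special cases, and Grüne et al. [12] study followers whose own problem is NP-hard.

Positroids were introduced by Postnikov [18] and, as base-sortable matroids, by Blum [3]. Their description by intervals is due to Oh [17] and to Lam and Postnikov [15]; see also Ardila et al. [1].

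Several ingredients of our proof have earlier sources. The inequality in Lemma 3.1 appears in [15], and non-crossing descriptions of the faces of positroid polytopes appear in [1, 15]. Our triangulations are modeled on Delaunay triangulations and on the duals of Voronoi diagrams in planar graphs, as used by Marx and Pilipczuk [16] and Cabello [7]. Our proofs use only the rank function. Uncrossing a dual solution is a standard technique [10], and so is dynamic programming over the triangulations of a polygon [13]. Recording a number of bought items together with price thresholds follows [4].

## 2 Preliminaries

**Stackelberg Matroid Pricing.** The ground set is $E=E_f\,\dot\cup\,E_p=\{1,\dots,N\}$, where $N\ge2$. The items of $E_f$ have fixed costs $c:E_f\to\mathbb R$, and the leader chooses prices $p:E_p\to\mathbb R$. Costs and prices together form a weight function $w$ on $E$. The *revenue* of a set $S$ is
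$$\mathrm{rev}(S)=\sum_{e\in S\cap E_p}p(e).$$

Each of $\ell$ followers has a matroid on $E$ of positive rank. Among its minimum weight bases, he buys one of maximum revenue. The leader maximizes the sum $\mathrm{rev}(p)$ of these revenues. As in [4], supply is unlimited and each follower has a basis inside $E_f$.

Let $W=c(E_f)$. Define $\phi:\mathbb R\to W$ by rounding up to the next value of $W$, and by $\phi(t)=\max W$ for $t>\max W$. The map $\phi$ is non-decreasing and fixes $W$.

**Lemma 2.1 (Cardinal et al. [8]; see also [4]).** *Some optimal price function takes all its values in $W$.*

*Proof.* A basis has minimum weight if and only if no single exchange makes it lighter. Hence every basis that is minimum for $w$ is also minimum for $\phi\circ w$. A bought item has weight at most $\max W$, since otherwise it could be exchanged for a fixed-cost item. So replacing $p$ by $\phi\circ p$ does not decrease the revenue. □

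**Positroids.** Let $M$ be a matroid on $E$ with rank function $\mathrm{rk}$ and rank $r$. It is a *positroid* for the order $1<\dots<N$ if it is represented by the columns, in this order, of a real $r\times N$ matrix whose maximal minors are nonnegative. A *cyclic interval* is an interval of $E$ or the complement of one. We use the following characterization.

**Theorem 2.1 ([1, Proposition 5.6], [15, Theorem 2.1]).** *$M$ is a positroid if and only if the convex hull of the incidence vectors of its bases is*
$$\{x\in\mathbb R^E:\ x(E)=r,\ \ x(I)\le \mathrm{rk}(I)\text{ for all cyclic intervals } I\}.\tag{1}$$

Bounds on cyclic intervals are difference constraints on the prefix sums of $x$, so integer bounds define integral polytopes. Hence a matroid is a positroid whenever its bases are the $r$-sets that obey some upper and lower bounds on cyclic intervals. This gives the following examples.

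- *Laminar matroids.* List the items in depth-first order of the laminar family. Then every member of the family is an interval.
- *Unit jobs with time windows.* Let $r$ jobs have intervals of $E$ as windows, and assume that all jobs can be scheduled. By Hall's theorem, an $r$-set of slots suffices if and only if every interval $I$ contains at least as many chosen slots as there are windows inside $I$. Lattice path matroids are the case in which no window contains another (cf. [5]).

Positroids are also closed under duals and minors [1, Proposition 3.5].

The inclusion of laminar matroids is strict. For the windows $\{1,2\}$, $\{1,\dots,5\}$ and $\{4,5\}$, the bases are all triples except $\{1,2,3\}$ and $\{3,4,5\}$. A laminar description would have to contain both of these overlapping sets.

Our algorithms access $M$ only through the ranks of the $O(N^2)$ cyclic intervals. The greedy algorithm computes them with polynomially many independence tests.

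## 3 Triangulations of a Positroid

Let $M$ be a positroid. We place *nodes* $0,1,\dots,N$ in this order at the corners of a convex polygon. Item $e$ corresponds to the side between $e-1$ and $e$. The side $0N$ carries no item.

The *chord* $ab$ is the closed segment between nodes $a$ and $b$; it is a point if $a=b$. Two chords *meet* if they have a common point. They *cross* if they meet and have four distinct ends. A *triangulation* is regarded as a set of chords that includes the sides of the polygon.

Let $I(a,b)$ be the set of items passed when walking around the polygon from $a$ to $b$. Thus $I(a,b)=\{a+1,\dots,b\}$ for $a\le b$, and $I(a,b)=E\setminus I(b,a)$ for $a>b$. Put
$$d(a,b)=\begin{cases}\mathrm{rk}(I(a,b)),&a\le b,\\ \mathrm{rk}(I(a,b))-r,&a>b.\end{cases}$$

Given an $r$-set $S\subseteq E$, the *height* of node $v$ is $y_v=|S\cap\{1,\dots,v\}|$. The *slack* from $a$ to $b$ is
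$$s(a,b)=d(a,b)-y_b+y_a=\mathrm{rk}(I(a,b))-|S\cap I(a,b)|.$$
We have $s(a,a)=0$. By Theorem 2.1, $S$ is a basis if and only if all slacks are nonnegative.

The number $d(a,b)$ is the maximum of $y_b-y_a$ over all bases. Therefore $d$ and $s$ satisfy the triangle inequality, and every basis $B$ satisfies
$$-d(j,i)\le |B\cap I(i,j)|\le d(i,j)\qquad(i<j).\tag{2}$$

**Lemma 3.1.** *If $ab$ meets $a'b'$, then $s(a,b)+s(a',b')\ge s(a,b')+s(a',b)$.*

*Proof.* If $a=a'$ or $b=b'$, the two sides are equal. If $b=a'$ or $a=b'$, the claim is the triangle inequality. Otherwise the chords cross. After exchanging their roles if necessary, the cyclic order is $a,a',b,b'$. Then $I(a,b)$ and $I(a',b')$ have union $I(a,b')$ and intersection $I(a',b)$. The claim follows because $X\mapsto\mathrm{rk}(X)-|S\cap X|$ is submodular. □

**Shields.** For the next two lemmas, $S$ is a basis. We single out the chords at which a constraint across the chord follows from constraints that end on it.

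**Definition 3.1.** *A chord $ij$ with $i\ne j$ is a* shield *if*
$$s(a,b)\ge\min\{s(a,i),s(a,j)\}$$
*whenever $ab$ meets $ij$. A pair $(a,b)$ that violates this condition is a* witness *against $ij$. The chord $ij$ is* tight *if $s(i,j)=0$ or $s(j,i)=0$.*

The inequality is trivial if $a$ or $b$ is an end of $ij$. So the chord of a witness crosses $ij$.

**Lemma 3.2.** *The sides of the polygon and all tight chords are shields.*

*Proof.* No chord crosses a side. If $s(i,j)=0$ and $ab$ meets $ij$, then Lemma 3.1 gives $s(a,b)\ge s(a,j)+s(i,b)\ge s(a,j)$. The case $s(j,i)=0$ is symmetric. □

The next lemma is the core of the paper. We need to prescribe some of the chords because they will later certify optimality.

**Lemma 3.3.** *Every family of pairwise non-crossing shields extends to a triangulation that consists of shields.*

*Proof.* Extend the family to an inclusion-wise maximal family of pairwise non-crossing shields. It contains all sides of the polygon and cuts the polygon into convex faces. Suppose that some face $Q$ has at least four corners, and let $V$ be its set of corners. Every side of $Q$ is a shield. By maximality, no diagonal of $Q$ is a shield. Each node outside $V$ lies behind exactly one side of $Q$.

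Let $(a,b)$ be a witness against a diagonal $ij$ of $Q$. We make two observations.

(i) *Some $v\in V$ strictly on the same side of $ij$ as $b$ has $s(a,v)\le s(a,b)$.* If $b\in V$, take $v=b$. Otherwise $b$ lies behind a side of $Q$, and $ab$ meets this side. As the side is a shield, one of its ends $v$ has $s(a,v)\le s(a,b)$. Since $(a,b)$ is a witness, $v\notin\{i,j\}$.

(ii) *Some $v\in V$ strictly on the same side of $ij$ as $a$ has $s(a,v)\le s(a,b)$.* If $a\in V$, take $v=a$. Otherwise argue as in (i), using the side of $Q$ behind which $a$ lies.

By (i), every diagonal of $Q$ has a witness whose second node is in $V$. Fix a diagonal $ij$. Among its witnesses $(a,b)$ with $b\in V$, choose one that minimizes $s(a,b)$. Let $U$ be the set of corners $v\in V$ that lie strictly on the same side of $ij$ as $a$ and satisfy $s(a,v)\le s(a,b)$. By (ii), $U$ is nonempty. Moreover,
$$v\in V\text{ and } s(a,v)<s(a,b)\quad\Longrightarrow\quad v\in U.\tag{3}$$
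Indeed, such a node $v$ is neither $i$ nor $j$. If it were on the side of $b$, then $(a,v)$ would be a witness with smaller slack.

Choose $u\in U$ that minimizes $s(b,u)$. The chord $bu$ crosses $ij$, so it is a diagonal of $Q$. Let $(a',b')$ be a witness against $bu$ with $b'\in V$. Then $s(a',b')<s(a',z)$ for both $z\in\{b,u\}$. By Lemma 3.1, for every node $x$,
$$z\in\{b,u\}\text{ and } xz\text{ meets }a'b'\quad\Longrightarrow\quad s(x,b')<s(x,z).\tag{4}$$

Taking $x=b$ and $z=u$ in (4) gives $s(b,b')<s(b,u)$.

The chord $a'b'$ separates $b$ from $u$, so it meets $az$ for some $z\in\{b,u\}$. Taking $x=a$ in (4) gives $s(a,b')<s(a,z)\le s(a,b)$. By (3), $b'\in U$. This contradicts the choice of $u$. □

**Safe Triangles.** Now let $S$ be an arbitrary $r$-set. The height $y_a$ cancels from the inequality in Definition 3.1. This leads to a test that uses only three heights.

**Definition 3.2.** *The triangle with corners $i<k<j$ is* safe *if the following hold.*

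- *S1. $y_v-y_u\le d(u,v)$ for all $u,v\in\{i,k,j\}$.*
- *S2. If $\{u,v,z\}=\{i,k,j\}$ and $a\in\{0,\dots,N\}$ is such that $az$ meets $uv$, then*
$$d(a,z)-y_z\ge\min\{d(a,u)-y_u,\ d(a,v)-y_v\}.$$

Safety depends only on $i,k,j$ and on the two numbers $h_1=y_k-y_i$ and $h_2=y_j-y_k$. We therefore also call the tuple $(i,k,j,h_1,h_2)$ safe. It can be tested in time $O(N)$. If $S$ is a basis, then every triangle bounded by three shields is safe.

**Lemma 3.4.** *If all triangles of some triangulation are safe for an $r$-set $S$, then $S$ is a basis.*

*Proof.* Fix a node $a$. Root the dual tree of the triangulation at a triangle that has $a$ as a corner. We show by induction along this tree that $s(a,z)\ge0$ for all corners $z$ of all triangles.

For the root, this is S1. Let $uvz$ be another triangle, and let $uv$ be the chord that it shares with its parent. The root triangle and $z$ lie on opposite sides of $uv$, so $az$ meets $uv$. Adding $y_a$ to S2 gives
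$$s(a,z)\ge\min\{s(a,u),s(a,v)\}\ge0.$$
Hence all slacks are nonnegative. □

## 4 Positroid with One Follower

We view a triangulation $\mathcal T$ as a binary tree on its chords. The root is $0N$. A triangle $i<k<j$ makes $ik$ and $kj$ the children of $ij$. For a chord $f=ij$ with $i<j$, we write $I_f=I(i,j)$, and $f^+$ denotes the parent of $f$. The leaves correspond to the items. The chords $f$ with $e\in I_f$ form the path from the leaf of $e$ to the root.

**Definition 4.1.** *A* certificate *for an $r$-set $S$ is a triangulation $\mathcal T$ with labels $\tau:\mathcal T\to W$ such that the following hold.*

- *C1. Every triangle is safe for $S$.*
- *C2. Let $f=ij$, with $i<j$, be a chord other than the root. If $\tau(f)<\tau(f^+)$, then $|S\cap I_f|=d(i,j)$. If $\tau(f)>\tau(f^+)$, then $|S\cap I_f|=-d(j,i)$.*

**Lemma 4.1.** *Let $w:E\to W$. An $r$-set $S$ is a minimum weight basis if and only if it has a certificate in which the leaf of each item $e$ has label $w(e)$.*

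*Proof.* First, assume that such a certificate exists. By Lemma 3.4, $S$ is a basis. Telescoping along the paths to the root shows that every basis $B$ has weight
$$w(B)=r\,\tau(0N)+\sum_{f\ne 0N}\bigl(\tau(f)-\tau(f^+)\bigr)\,|B\cap I_f|.$$
By (2) and C2, the basis $S$ minimizes every term of this sum.

Now assume that $S$ is a minimum weight basis. Call a set $I$ *full* if $|S\cap I|=\mathrm{rk}(I)$, and let $\chi^I$ be its incidence vector. Linear programming duality and complementary slackness for (1) give
$$w=\beta\chi^E-\sum_I z_I\chi^I,\qquad \beta\in\mathbb R,\quad z\ge0,$$
where $I$ ranges over the full cyclic intervals other than $\emptyset$ and $E$. Among these representations, choose one that minimizes $\sum_I z_I|I|(N-|I|)$. The minimum exists, since this is a feasible linear program with a nonnegative objective.

Suppose that $z_I,z_J>0$ and that the four sets $I\cap J$, $I\setminus J$, $J\setminus I$ and $E\setminus(I\cup J)$ are nonempty. Then $I\cap J$ and $I\cup J$ are cyclic intervals, and they are full by submodularity. Decrease $z_I$ and $z_J$ by a small amount, and increase $z_{I\cap J}$ and $z_{I\cup J}$ by the same amount. This preserves the representation and lowers the objective, because $t(N-t)$ is strictly concave. Hence no such pair $I,J$ exists.

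For each $I$ in the support of $z$ that contains item $N$, substitute $-\chi^I=\chi^{E\setminus I}-\chi^E$. After collecting terms, we obtain
$$w=\sum_{I\in\mathcal L}\alpha_I\chi^I,$$
where $\mathcal L$ consists of $E$ and of nonempty intervals that avoid item $N$. Complementing a set only permutes the four sets above, so $\mathcal L$ is laminar.

Consider $I=I(i,j)\in\mathcal L\setminus\{E\}$. Either $I$ or its complement is full, so the chord $ij$ is tight. If $\alpha_I<0$, then $I$ is full, which means $|S\cap I|=d(i,j)$. If $\alpha_I>0$, then $E\setminus I$ is full, which means $|S\cap I|=-d(j,i)$.

By laminarity, these tight chords do not cross. Lemmas 3.2 and 3.3 extend them to a triangulation $\mathcal T$ of shields, and $\mathcal T$ satisfies C1. Define
$$\tau'(f)=\sum_{J\in\mathcal L,\ J\supseteq I_f}\alpha_J.$$
The leaf of $e$ has label $w(e)$. The difference $\tau'(f)-\tau'(f^+)$ equals $\alpha_{I_f}$ if $I_f\in\mathcal L$, and it is zero otherwise. Thus $\tau'$ satisfies C2.

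Finally, let $\tau=\phi\circ\tau'$. This moves all labels into $W$ and keeps the labels of the leaves. A strict inequality between two labels under $\tau$ also holds under $\tau'$, so C2 is preserved. □

**The Dynamic Program.** We build certificates from the leaves upwards.

**Definition 4.2.** *Let $i<j$. A* partial certificate *on $ij$ consists of a set $S\subseteq I(i,j)$ and a triangulation of the polygon $i,\dots,j$ with root $ij$ and labels in $W$. For $j=i+1$, the triangulation is a single chord. We require C1 and C2, and the leaf of each fixed-cost item must be labeled with its cost. The* value *is the sum of the labels of the priceable items in $S$.*

*For $0\le h\le r$ and $t\in W$, let $\lambda^{ij}_{h,t}$ be the maximum value of a partial certificate on $ij$ with $|S|=h$ and $\tau(ij)=t$. It is $-\infty$ if there is none.*

Condition S2 still ranges over all nodes $a\in\{0,\dots,N\}$. This is meaningful because it involves no heights other than those of the three corners, and only their differences.

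For a leaf, we have
$$\lambda^{e-1,e}_{h,t}=\begin{cases}ht,& e\in E_p,\ h\in\{0,1\},\\ 0,& e\in E_f,\ h\in\{0,1\},\ t=c(e),\\ -\infty,&\text{otherwise.}\end{cases}$$
To account for a parent with label $t$, put
$$\bar\lambda^{ij}_{h,t}=\max\bigl\{\lambda^{ij}_{h,t'}:\ t'=t,\ \text{ or } t'<t\text{ and }h=d(i,j),\ \text{ or } t'>t\text{ and }h=-d(j,i)\bigr\}.$$

**Lemma 4.2.** *For $j\ge i+2$,*
$$\lambda^{ij}_{h,t}=\max\bigl\{\bar\lambda^{ik}_{h_1,t}+\bar\lambda^{kj}_{h_2,t}:\ i<k<j,\ \ h_1+h_2=h,\ \ (i,k,j,h_1,h_2)\text{ is safe}\bigr\}.$$

*Proof.* Removing the root of a partial certificate leaves partial certificates on $ik$ and $kj$, for some $k$. Conversely, two such partial certificates can be joined under a root with label $t$ exactly when the new triangle is safe and C2 holds for $ik$ and $kj$. The latter condition is built into $\bar\lambda$. The values of the two parts add up. □

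**Lemma 4.3.** *The leader's maximum revenue is $\max_{t\in W}\lambda^{0N}_{r,t}$.*

*Proof.* By Lemma 4.1, this number is the maximum of $\mathrm{rev}(S)$ over all prices $p:E_p\to W$ and all bases $S$ of minimum weight under $p$. For fixed $p$, the follower buys such a basis of maximum revenue. By Lemma 2.1, prices in $W$ suffice. □

There are $O(N^3r^2)$ tuples $(i,k,j,h_1,h_2)$. Each needs $O(N)$ operations for the safety test and $O(|W|)$ operations in Lemma 4.2, where $|W|\le N$. Computing all values $\bar\lambda$ takes $O(N^2r|W|^2)$ operations. Backtracking yields an optimal certificate, and its leaf labels are optimal prices. We have proved our main result.

**Theorem 4.1.** *For one follower whose matroid is a positroid of rank $r$ on $N$ items, given with its order, optimal prices can be computed in polynomial time. Given the ranks of the cyclic intervals, $O(N^4r^2)$ arithmetic operations suffice.*

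## 5 Positroid with Multiple Followers

In this section, all followers share a positroid $M$. Each follower has a rank $\rho\le r$ and buys a cheapest independent set of size $\rho$. In other words, his matroid is the *truncation* of $M$ to rank $\rho$.

Let $q$ be the number of different ranks. For $1\le t\le r$, let $\mu(t)$ be the number of followers with rank at least $t$. A *sorted basis* for prices $p$ is a minimum weight basis $(b_1,\dots,b_r)$ of $M$, listed by non-decreasing weight. Its *value* is $\sum_t\mu(t)\,\mathrm{rev}(\{b_t\})$.

**Lemma 5.1.** *The revenue $\mathrm{rev}(p)$ is the maximum value of a sorted basis. The maximum is attained by the greedy algorithm when it breaks ties in favor of larger revenue.*

*Proof.* All minimum weight bases have the same sorted list of weights. The first $\rho$ items chosen by the greedy algorithm form a cheapest independent set of size $\rho$. Hence the same is true for the first $\rho$ items of any sorted basis, and the value of that basis is at most $\mathrm{rev}(p)$.

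The stated tie-breaking is the greedy algorithm for the weights $w(e)-\delta\,\mathrm{rev}(\{e\})$ with a sufficiently small $\delta>0$. Each prefix of its output is therefore a cheapest independent set of its size, and has maximum revenue among those. So the value of the output is $\mathrm{rev}(p)$. □

**Lemma 5.2.** *Suppose that $\{1,\dots,r\}$ splits into $g$ consecutive intervals on each of which $\mu$ is constant. Then the value of a sorted basis can be maximized over all prices in $W$ in time $N^{O(g)}$. This holds for any function $\mu$ of this form.*

*Proof.* Let the intervals have lengths $n_1,\dots,n_g$, and let $m_1,\dots,m_g$ be the values of $\mu$ on them. Enumerate all thresholds $\min W=\theta_0\le\theta_1\le\dots\le\theta_g$ in $W$.

For fixed thresholds, we extend the dynamic program. At its leaf, each item $e\in S$ also chooses a class $x\in\{1,\dots,g\}$ with $\theta_{x-1}\le w(e)\le\theta_x$. It contributes $m_x\,\mathrm{rev}(\{e\})$ to the value. The index $h$ is replaced by the vector that counts the items in each class. These vectors add in Lemma 4.2, and C1 and C2 are tested on their coordinate sums. At the root, we require the vector $(n_1,\dots,n_g)$.

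By Lemma 4.1, every solution is a minimum weight basis. Listing it by class, and by weight within each class, gives a sorted basis of the same value. Conversely, every sorted basis arises in this way, with $\theta_x$ equal to the weight of the last item in the $x$-th interval.

There are at most $N^g$ choices of thresholds and at most $(r+1)^g$ count vectors. □

**Theorem 5.1.** *Suppose that the matroids of $\ell$ followers are truncations of one positroid, given with its order, to $q$ different ranks. Then optimal prices can be computed in time $O(\ell)+N^{O(q)}$. If the costs are nonnegative and $0<\varepsilon\le1$, then a $(1+\varepsilon)$-approximation can be computed in time $N^{O(1+\varepsilon^{-1}\log\ell)}$, for any $q$.*

*Proof.* The first claim follows from Lemmas 2.1, 5.1 and 5.2 with $g\le q+1$.

For the second claim, round each positive value of $\mu$ down to a power of $1+\varepsilon$. The rounded function is non-increasing and has $O(1+\varepsilon^{-1}\log\ell)$ different values. Prices in $W$ are nonnegative, so the rounding lowers the value of a sorted basis by a factor of at most $1+\varepsilon$ and never raises it. Apply Lemma 5.2 to the rounded function. □

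## 6 Partition and Transversal Matroids

We first show that the exact algorithm of Theorem 5.1 needs the bound on $q$. Recall that partition matroids are laminar and hence positroids.

**Theorem 6.1.** *Computing optimal prices is NP-hard if the followers' matroids are truncations of one partition matroid and the number of ranks is unbounded.*

*Proof.* We reduce from 3-PARTITION, which is strongly NP-hard [11]. We are given positive integers $a_1,\dots,a_{3k}$ in unary, with sum $A=kT$. The question is whether they can be split into $k$ groups of sum $T$.

*Construction.* For $1\le j\le k$, put
$$u_j=k+1-j,\qquad D=10k^4A,\qquad \gamma_j=1+\frac{k^2-u_j^2}{D},\qquad c_j=\frac{\gamma_j}{u_j}.$$
With $c_0=0$, we have $c_j-c_{j-1}\ge 1/k^2$ for all $j$.

Block $i$ has capacity $ka_i$. It contains $ka_i$ priceable items and, for each $j$, exactly $a_i$ fixed-cost items of cost $c_j$. One further block contains $kA$ fixed-cost items of each cost $c_j$, and its capacity equals its size.

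Let $L=(k+1)A$, so that the matroid has rank $kL$. There are $D$ *large* followers of rank $kL$. For each $j$, there are $2u_j$ *small* followers of rank $\rho_j=(j-1)L+u_jjT$. The instance has polynomial size.

Consider prices in $W$ and the greedy basis of Lemma 5.1. Each follower buys a prefix of this basis.

*Saturated blocks.* Suppose that the most expensive priceable item taken from block $i$ has price $c_j$. Then the $(j-1)a_i$ cheaper fixed-cost items of the block are taken as well. So at most $u_ja_i$ priceable items are taken, and they yield at most $a_i\gamma_j$.

Call the block *saturated at level $j$* if exactly $u_ja_i$ priceable items are taken, all at price $c_j$. The leader can achieve this by setting all prices in the block to $c_j$.

A block that is not saturated at any level yields at most $a_i\gamma_k-1/k^2$. Also, no follower pays more than $\gamma_kA\le2A$. Hence, if some block $i$ is not saturated, the total revenue is at most
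$$DA+k^2A-D/k^2+2k(k+1)A<DA.$$

*Revenue when all blocks are saturated.* Let $Z_j$ be the sum of the $a_i$ over the blocks of level at most $j$. Thus $Z_0=0$ and $Z_k=A$. The large followers together pay
$$D\sum_j\gamma_j(Z_j-Z_{j-1})=(D+k^2-1)A-\sum_{j<k}(2u_j-1)Z_j .$$

The basis has $(j-1)L+u_jZ_{j-1}$ items of weight less than $c_j$. They are followed by the $u_j(Z_j-Z_{j-1})$ priceable items of price $c_j$. These items occupy positions in the range $((j-1)L,\,jL]$, which also contains $\rho_j$.

So a follower of rank $\rho_j$ buys all priceable items of the basis below level $j$ and none above it. At level $j$, he buys $u_j(\min\{Z_j,jT\}-\min\{Z_{j-1},jT\})$ of them. If all $\gamma$'s were equal to $1$, he would pay
$$\min\{Z_j,jT\}+(Z_{j-1}-jT)^+,$$
where $x^+=\max\{x,0\}$. His true payment exceeds this by at most $k^2A/D$.

Summing over all followers, the revenue is
$$(D+k^2+1)A+\sum_{j<k}\psi_j(Z_j)+\eta,$$
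where $0\le\eta\le k(k+1)k^2A/D<1$ and
$$\psi_j(Z)=2u_j\min\{Z,jT\}+(2u_j-2)\bigl(Z-(j+1)T\bigr)^+-(2u_j-1)Z.$$
The function $\psi_j$ has slope $1$ to the left of $jT$ and slope at most $-1$ to the right of $jT$. Moreover, $\psi_j(jT)=jT$.

The numbers $Z_j$ are integers. Therefore the revenue reaches $(D+k^2+1)A+\sum_{j<k}jT$ if and only if $Z_j=jT$ for all $j$. Such levels exist exactly when the 3-PARTITION instance has a solution. □

Next we show that Theorem 4.1 cannot be extended in two natural directions. Part (a) adapts the hitting set reduction of [4], in which the number of followers grows with the instance. Part (b) adapts the set cover reduction of [8].

**Theorem 6.2.** *Computing optimal prices is NP-hard, even with fixed costs in $\{1,2\}$, in each of the following cases.*

*(a) There are two followers, and their matroids are partition matroids that are positroids for the same given order.*

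*(b) There is one follower, and his matroid is transversal.*

*Proof.* Let $G=(V,F)$ be a connected planar graph with at least one edge. Computing its vertex cover number $\mathrm{vc}(G)$ is NP-hard [11]. If $C\subseteq V$ covers $\mathrm{cov}(C)$ edges, then
$$\mathrm{cov}(C)-|C|\le|F|-\mathrm{vc}(G),\tag{5}$$
with equality for a minimum vertex cover. In both cases, we construct an instance with optimal revenue $2|V|+|F|-\mathrm{vc}(G)$.

There is a priceable item for each incidence $(v,e)$ of a vertex and an edge. Each vertex $v$ has a fixed-cost item $g_v$ of cost $2$, and each edge $e$ has a fixed-cost item $g_e$ of cost $1$. Let $X_v$ consist of $g_v$ and the incidences of $v$. Let $X_e$ consist of $g_e$ and the two incidences of $e$. By Lemma 2.1, we consider prices in $\{1,2\}$.

(a) The first follower has the blocks $X_v$, and the second has the blocks $X_e$, all with capacity $1$. For each follower, the remaining items form singleton blocks of capacity $0$.

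Let $C$ be the set of vertices that have an incidence of price $1$. The first follower pays $2|V|-|C|$. The second pays at most $\mathrm{cov}(C)$, with equality if all incidences of vertices in $C$ have price $1$. By (5), the optimal revenue is as claimed.

It remains to find the order. Draw $G$ in the plane and subdivide every edge by a midpoint, so that the incidences become half-edges. Draw an auxiliary copy of a spanning tree on the vertex set $V$, with each copied edge running next to the original. The boundary of a thin neighborhood of this tree is a simple closed curve. It has all vertices inside and all midpoints outside, and it crosses each half-edge exactly once.

Order the incidences along this curve. The stars at the vertices are disjoint inside the curve, and the stars at the midpoints are disjoint outside it. Hence both partitions of the incidences are non-crossing. Insert each $g_v$ and each $g_e$ next to an incidence of its own block. Both partitions remain non-crossing. A direct sum of positroids along a non-crossing partition is a positroid [1, Theorem 7.6], so both matroids are positroids for this order.

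(b) Add a new priceable item $h_v$ to each set $X_v$. The follower's bases are the transversals of the family of all sets $X_v$ and $X_e$.

Consider the basis that he buys, together with an assignment of representatives. Let $C$ be the set of vertices $v$ such that $X_v$ is not represented by a priceable item of price $2$. The representative of $X_e$ has weight $1$, since otherwise $g_e$ would be cheaper.

If this representative is an incidence $(v,e)$, then $v\in C$. Otherwise the follower could drop the representative of $X_v$, use $(v,e)$ for $X_v$, and buy $g_e$, which would save $1$. Thus the revenue is at most $2|V|-|C|+\mathrm{cov}(C)$, and (5) gives the upper bound.

Conversely, let $C$ be a minimum vertex cover. Give the priceable items of $X_v$ price $1$ if $v\in C$, and price $2$ otherwise. Represent each $X_v$ by $h_v$, and each $X_e$ by an incidence at a vertex of $C$. Every set is then represented by one of its lightest items. So this basis has minimum weight, and it yields $2|V|-|C|+|F|$. □

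## 7 Conclusion and Future Work

The tractability of pricing for laminar matroids does not depend on a hierarchy that is fixed in advance. It extends to all positroids with a given order, because each cheapest basis supplies a suitable hierarchy of its own.

Three questions remain. Can the approximation scheme of Theorem 5.1 be made polynomial for every fixed $\varepsilon$? Is the exact problem of Section 5 fixed-parameter tractable in the number of ranks? Finally, positroids arise from planar networks with all items on one face [18]. It would be interesting to know whether optimal prices can still be found efficiently when the items lie on a bounded number of faces.
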